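# Structure-Aware Sampling with Lossless Chernoff Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A weighted sample is asked to do two jobs: to answer arbitrary subset-sum queries with the Chernoff bounds of independent sampling, and to answer range queries much more accurately than that. VarOpt and weight-bounded summaries obtain their tail bounds from negative correlation. We show that this forces a standard deviation of $\Omega(k^{(d-1)/(2d)})$ sampled keys on some box of a $d$-dimensional grid, where $k$ is the sample size and $d$ is fixed. Discrepancy-based samplers have polylogarithmic error on boxes, but their tail bounds lose a factor in the exponent.

We show that this loss is unnecessary. Given any inclusion probabilities and any vectors of norm at most 1 attached to the keys, we give a polynomial-time sampler that has exactly those probabilities and whose vector error is 1-subgaussian. Every subset satisfies the usual (Poisson form) Chernoff bound *with its exponent unchanged*. This strengthens the subgaussian form of Banaszczyk's vector balancing theorem, and the proof is a short induction on relative entropy.

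For integer weights of total $W$, we deduce the existence of variance-optimal samples of exactly $k$ keys that keep these tail bounds and always have error $O(\log^{d+1/2}W)$ sampled keys on every box. We also give a one-pass version for integer-weighted streams of distinct keys. It has further logarithmic factors in its range error, its guarantees hold outside an event of probability $\delta$, and its inclusion probabilities are accurate to within $\delta$.

**Categories and Subject Descriptors:** G.3 [**Probability and Statistics**]: Statistical Computing

**General Terms:** Algorithms, Theory

**Keywords:** Structure-aware sampling, VarOpt, Chernoff bounds, Discrepancy, Data streams

## 1. INTRODUCTION

When a data set is replaced by a sample, the questions that will be put to it are only partly known. Consider an operator who keeps a sample of IP flow records. Most queries will ask for the traffic from a source prefix to a destination prefix during some period, so they are *ranges*: boxes in a product of hierarchies and orders. After an incident, however, the flows of interest may be picked out by a predicate that nobody anticipated. The sample should be very accurate on ranges and still come with confidence bounds for every subset.

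For arbitrary subsets, the standard is the VarOpt sample [13]. It has a fixed size, inclusion probabilities proportional to weight, and optimal average variance. Its inclusions are negatively correlated, which gives it the Chernoff bounds of independent sampling [20].

Cohen, Cormode and Duffield asked how accurate such a sample can be on ranges. Offline, they constructed VarOpt samples whose error is less than two sampled keys in one dimension, and of order $k^{(d-1)/(2d)}$ on a $d$-dimensional box [11]. For streams they introduced *weight-bounded summaries* [12]. These retain negative correlation, and gain room to follow the structure by accepting the tail bounds of a sample that is smaller by a *tightness* factor $c$. The resulting algorithms trade accuracy on subsets for accuracy on ranges.

Discrepancy theory offers much smaller range errors. Banaszczyk's theorem [4], made algorithmic by the Gram–Schmidt walk [6], gives polylogarithmic error on boxes [19]. The guarantees for other subsets are then weaker. In the analysis of Harshaw, Sävje, Spielman and Zhang [17], a parameter $\phi<1$ governs a trade-off between balance and robustness. A set $J$ receives the variance bound $|J|/(4\phi)$, however small its inclusion probabilities are. Bansal's rounding [5] has tail bounds that scale with the probabilities, but with the exponent divided by a constant. Online variants appear in [1, 3], and Smirnov and Vershynin [21] obtain low discrepancy by editing a small fraction of a random set. To our knowledge, none of these methods is known to preserve the Chernoff exponent. For a summary, a factor in the exponent is the same factor in storage.

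Our aim is to have the range accuracy of Banaszczyk's theorem at tightness $c=1$. The next example shows why this calls for a different source of tail bounds.

**Example 1.** *Take one flow of unit weight for each of $N\times N$ source–destination pairs, and sample half of the flows. The ranges are the rows and columns. With independent sampling, the number of samples in each range has variance $N/4$.*

*In a VarOpt sample, the variance of each flow is offset by negative covariances with other flows. Two flows cannot share both a row and a column, so every such pair is separated by at least two ranges. Summing over pairs shows that some row or column has variance at least $N/8$.*

*Now attach to each flow the unit vector with entries $1/\sqrt2$ at its row and its column. The sampler of Section 3 gives every row and column variance at most 2, and every subset of flows still obeys the Chernoff bound.*

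### 1.1 Our Contributions

Our main result is Theorem 5. In the form of Corollary 6, it says that for all probabilities $p_i$ and vectors with $\|v_i\|\le1$, we can efficiently draw $X\in\{0,1\}^n$ with $\mathsf E[X]=p$ such that, for all $\theta$ and $u$,

$$\ln\mathsf E\exp\Big(\sum_i(\theta_i+\langle u,v_i\rangle)(X_i-p_i)\Big)\le\sum_ip_i(e^{\theta_i}-1-\theta_i)+\tfrac12\|u\|^2. \tag{1}$$

With $u=0$ this is the inequality from which Chernoff bounds are derived. With $\theta=0$ it is subgaussian vector balancing. Neither term is weakened to make room for the other.

We then apply the method to summaries.

- **Fixed size (Theorem 9).** For integer weights, there exist samples of exactly $k$ keys with the inclusion probabilities, average variance and Chernoff bound (2) of VarOpt. Every outcome has range error within logarithmic factors of the hereditary discrepancy. This is an existence result.
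- **Streams (Theorem 11).** For a stream of distinct keys with integer weights, fixed in advance, one pass gives polylogarithmic error on boxes and the tail bound (2), outside an event of probability $\delta$. When $k$ grows faster than the logarithmic factors, it needs $k+o(k)$ keys and $o(k)$ counters.
- **Negative correlation (Theorem 12).** Every VarOpt or weight-bounded summary of a grid in dimension $d\ge2$, keeping at most half the keys, has polynomial error on some box. This holds offline and at any tightness, and shows that the exponent in [11] is optimal for VarOpt.

**Techniques.** Our sampler decides the keys in turn and revises the probabilities of the later ones. This is the list-sequential format of Bondesson and Thorburn [8], and the revision is a least-squares correction in the spirit of [6, 18]. The new ingredient is the potential that determines the correction, a jointly convex Bregman divergence (see [7] for this notion). Bounding a probability through the relative entropy of a conditional law goes back to Csiszár [14]. The stream algorithm applies the linear feedback of Alweiss, Liu and Sawhney [1] to the ranks used in priority sampling [16], with a new analysis.

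**Outline.** Section 3 presents the sampler, Section 4 applies it to ranges, and Section 5 treats streams. Section 6 gives the lower bound. All proofs are in the Appendix.

## 2. PRELIMINARIES

Keys $i\in[n]$ have weights $w_i>0$. A sample is described by its indicator vector $X\in\{0,1\}^n$. For a vector $x$ and a set $J$, we write $x_J=\sum_{i\in J}x_i$.

**IPPS probabilities and adjusted weights.** Inclusion probabilities proportional to size (IPPS) with threshold $\tau$ are $p_i=\min\{1,w_i/\tau\}$. For $k<n$, the threshold $\tau_k$ makes them sum to $k$. The Horvitz–Thompson adjusted weights are $a_i=X_i\max\{w_i,\tau\}$. Keys with $p_i=1$ are always included, so $a_J-w_J=\tau(X_J-p_J)$. An error of "one sampled key" means an error of $\tau$.

**VarOpt and weight-bounded summaries** [12, 13] are unbiased, preserve the total weight exactly, and satisfy product inequalities for joint inclusions and exclusions. For pairs, these say that $\mathsf E[a_ia_j]\le w_iw_j$.

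**Chernoff bounds.** Let $h(a\|b)=a\ln(a/b)-a+b$. The tail guarantee stated for VarOpt in [12] is

$$\Pr[a_J\ge x],\ \Pr[a_J\le x]\ \le\ e^{(x-w_J)/\tau}(w_J/x)^{x/\tau}=e^{-h(x\|w_J)/\tau}, \tag{2}$$

for $x\ge w_J$ and $0\le x\le w_J$ respectively. By *lossless* we mean that (2) holds as written.

**Ranges.** A family of $m$ ranges has a *$\gamma$-factorization* if there are Euclidean vectors with $\|v_i\|\le1$ and $\|u_R\|\le\gamma$ such that $\langle u_R,v_i\rangle$ is 1 for $i\in R$ and 0 otherwise. We take $\gamma\ge1$. The least possible $\gamma$ is computable by semidefinite programming, and is at most $O(\log 2m)$ times the hereditary discrepancy [19]. We write $Vx=\sum_ix_iv_i$.

**Relative entropy.** The function $h$ is jointly convex and homogeneous of degree one, and hence subadditive. For $a\in[0,1]$ and $b\in(0,1]$,

$$\tfrac12(a-b)^2\le h(a\|b)\le(a-b)^2/b. \tag{3}$$

The binary relative entropy is $\mathrm{kl}(a\|b)=h(a\|b)+h(1-a\|1-b)$. Therefore

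$$\mathrm{kl}(a\|b)\ge h(a\|b)+\tfrac12(a-b)^2. \tag{4}$$

For the relative entropy $\mathrm{KL}(Q\|P)$ of two laws, we use the chain rule, joint convexity, and Pinsker's inequality $\|Q-P\|_1^2\le2\,\mathrm{KL}(Q\|P)$. We also use

$$\mathrm{KL}(P(\cdot\mid E)\,\|\,P)=\ln\frac1{P(E)},\qquad \ln\mathsf E_P[e^f]=\max_Q\big(\mathsf E_Q[f]-\mathrm{KL}(Q\|P)\big). \tag{5}$$

The maximum is attained at $Q\propto e^fP$.

## 3. SUB-POISSON SAMPLES

### 3.1 Definition and Properties

We replace negative correlation by a condition on how much it costs to shift the inclusion probabilities.

**Definition 1 (Sub-Poisson sample).** *A law $P$ on $\{0,1\}^n$ with mean $p$ is* sub-Poisson *if every law $Q$, with mean $y$, satisfies*

$$\mathrm{KL}(Q\|P)\ge\sum_ih(y_i\|p_i). \tag{6}$$

The convex conjugate of $h(\cdot\|p)$ is $\theta\mapsto p(e^\theta-1)$. So, by (5), the definition is equivalent to $\mathsf E\prod_iz_i^{X_i}\le\exp\sum_ip_i(z_i-1)$ for all $z>0$. For samples of fixed size, it is the entropic independence of Anari et al. [2].

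**Lemma 2.** *A sub-Poisson sample with IPPS probabilities satisfies (2) for every subset $J$.*

One known example is *pivotal sampling* [15], the pair aggregation of [11] performed in a fixed order. It starts from probabilities $\pi_i\in(0,1)$ with an integer sum, and repeatedly acts on the first two undecided keys.

- If $\pi_1+\pi_2\le1$, one of them, chosen in proportion to its probability, continues with $\pi_1+\pi_2$. The other is dropped.
- Otherwise one is included, the first with probability $(1-\pi_2)/(2-\pi_1-\pi_2)$. The other continues with $\pi_1+\pi_2-1$.

The last continuing key has probability 1 and is included. The sample has mean $\pi$, and its count on each prefix of the order is the floor or ceiling of its expectation. The next lemma can be derived from [2, 9], and we include a direct proof.

**Lemma 3.** *Pivotal sampling is sub-Poisson.*

### 3.2 Computing structure-aware samples

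Independent sampling satisfies (6) with $\mathrm{kl}$ in place of $h$. By (4), it has $\frac12(y_i-p_i)^2$ to spare on each key. This is very little when $p_i$ is small, but it turns out to be enough for the structure.

Set aside keys with $p_i\in\{0,1\}$ and fix $\kappa\in(0,1]$. Our potential is

$$D(y,q)=\sum_i\Big(\mathrm{kl}(y_i\|q_i)-\frac\kappa2(y_i-q_i)^2\Big)+\frac\kappa2\|V(y-q)\|^2 .$$

**Lemma 4.** *$D$ is jointly convex on $[0,1]^n\times(0,1)^n$.*

Algorithm 1 tosses a coin for each key in turn. It then offsets the outcome by a ridge regression on the later keys. A key whose probability is close to 0 or 1 moves only slightly, so no truncation is needed.

**Algorithm 1** BALANCE$(p,v_1,\dots,v_n,\kappa)$

1. $q\leftarrow p$
2. **for** $i=1,\dots,n$ **do**
3. &emsp; $X_i\leftarrow1$ with probability $q_i$, and $X_i\leftarrow0$ otherwise
4. &emsp; $e_j\leftarrow q_j(1-q_j)\big/\big(1-\kappa q_j(1-q_j)\big)$ for all $j>i$
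5. &emsp; $A\leftarrow I+\kappa\sum_{j>i}e_jv_jv_j^\top$
6. &emsp; $q_j\leftarrow q_j-\kappa e_j\langle v_j,A^{-1}v_i\rangle(X_i-q_i)$ for all $j>i$
7. **return** $X$

**Theorem 5.** *Let $p\in(0,1)^n$, $\|v_i\|\le1$ and $0<\kappa\le1$. Algorithm 1 is well defined and uses polynomially many arithmetic operations. Its output law $P_p$ has mean $p$, and every law $Q$ on $\{0,1\}^n$, with mean $y$, satisfies*

$$\mathrm{KL}(Q\|P_p)\ \ge\ D(y,p)\ \ge\ \sum_ih(y_i\|p_i)+\frac\kappa2\|V(y-p)\|^2 .$$

**Corollary 6.** *The output is sub-Poisson and satisfies (1) with last term $\|u\|^2/(2\kappa)$. Moreover,*

$$\mathsf{Cov}[X]\preceq\Big(\mathrm{diag}\Big(\frac1{p_i(1-p_i)}-\kappa\Big)+\kappa V^\top V\Big)^{-1}.$$

One consequence of negative correlation is given up. VarOpt has $\mathsf{Var}[X_J]\le\sum_{i\in J}p_i(1-p_i)$, whereas Corollary 6 divides each term by $1-\kappa p_i(1-p_i)$. This is a factor $1+O(\kappa p_i)$, and never more than $4/3$. Some such change is needed, since the VarOpt bound for $|J|=2$ is itself negative correlation.

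## 4. RANGE QUERIES

### 4.1 General ranges

Given a $\gamma$-factorization, run Algorithm 1 with $\kappa=1$ on the vectors $\tilde v_i=(v_i,1)/\sqrt2$. A range is now represented by $(\sqrt2u_R,0)$, and the sample size by $(0,\sqrt2)$. Applying Markov's inequality to (1) gives the following.

**Corollary 7.** *For any weights and any $k<n$, this sample has the IPPS probabilities for $\tau_k$ and satisfies (2) with $\tau=\tau_k$. For every range $R$ and every $\lambda>0$,*

$$\Pr\big[|a_R-w_R|\ge\lambda\tau_k\big]\le2e^{-\lambda^2/(4\gamma^2)},\qquad \Pr\big[|X_{[n]}-k|\ge\lambda\big]\le2e^{-\lambda^2/4}.$$

The two terms of (1) can also be used together. If a query $J$ is close to a range $R$, let $\theta$ carry their difference. The second-order terms of (1) then give $\mathsf{Var}[a_J]\le2\gamma^2\tau_k^2+\tau_kw_{J\triangle R}$.

### 4.2 Product space

Linearize each hierarchy, replace each coordinate by its rank, and let $\ell=1+\lceil\log_2n\rceil$. A key lies in $\ell^d$ dyadic boxes, and any box is a disjoint union of at most $(2\ell)^d$ of them. The corresponding indicator vectors, rescaled, form a factorization with $\gamma\le2^{d/2}\ell^d$. There are $O(n^{2d})$ distinct boxes. Disjoint boxes have orthogonal vectors $u_R$, so the error bound for a union of boxes grows as the square root of their number.

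### 4.3 Fixed size and worst-case error

The sample of Corollary 7 has a size that fluctuates by $O(1)$, and it has rare outcomes with large range error. Both can be removed without losing exactness. We first discard the rare outcomes.

**Lemma 8.** *Let $W\ge\max\{n,2\}$, $1/W\le p_i\le1-1/W$ and $\|v_i\|\le1$. Let $u_1,\dots,u_m$ have norm at most 1. There is $\lambda=O(\sqrt{\log(mW)})$, depending only on $m$ and $W$, and a law $P'$ on $\{0,1\}^n$ with mean $p$ such that:*

1. *$|\langle u_j,V(X-p)\rangle|\le\lambda$ for all $j$, in every outcome;*
2. *every law $Q$, with mean $y$, satisfies $\mathrm{KL}(Q\|P')\ge\sum_ih(y_i\|p_i)+\frac18\|V(y-p)\|^2$.*

A small reserved pool of keys then corrects the size. The quadratic term in Lemma 8 pays for the correction.

**Theorem 9.** *Let $n>k$ keys have positive integer weights of total $W$, and let $m$ ranges have a $\gamma$-factorization. There is a distribution on samples of exactly $k$ keys that has the IPPS probabilities for $\tau_k$, is sub-Poisson, and in every outcome satisfies*

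$$\max_R|a_R-w_R|=O\big(\gamma\sqrt{\log(mW)}\big)\,\tau_k .$$

This sample preserves the total weight and has the per-key variances of VarOpt. By [22], it therefore has the same optimal average variance over the subsets of each size. For boxes in fixed dimension, its error is $O(\log^{d+1/2}W)\,\tau_k$. For comparison, boxes can have discrepancy $\Omega(\log^{d-1}n)$ when nothing is required of other subsets [19].

## 5. STREAM SAMPLING

In a stream we cannot revise keys that have not arrived, and $\tau_k$ keeps growing. Instead, each key draws a rank $r_i\in(0,1/w_i]$ on arrival, and is kept while its rank is below a falling cutoff. The rank distribution is tilted against the error accumulated so far, which we record in a sketch of $s$ counters.

We assume distinct keys with positive integer weights, and a known power of two $W\ge2$ that bounds the total weight. The $m$ ranges include the whole key domain and have a known $\gamma$-factorization. The nonzero entries of $v_i$ can be generated from the key in $O(s)$ words. This holds for boxes in $[N]^d$ with $d$ fixed and $\gamma=O(\log^dN)$. A word holds a key, an index or a real number.

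**Cutoff.** For $t>k$, let $c_t$ be $1/\tau_k$ for the first $t$ keys, rounded up to a multiple of $1/W$. For $t\le k$, let $c_t=1$. The cutoffs are nonincreasing, and

$$\sum_{i\le t}\min\{1,w_ic_t\}\le k+1. \tag{7}$$

Keys of weight at least $\tau_k$ are always stored, so $c_t$ can be computed from the sample and the total weight.

**Features.** Let $\ell=1+\log_2W$. Let $b(r)$ list the values at $r$ of the constant 1 and of the $\pm1$-valued Haar functions on the $W$ equal cells of $(0,1]$, all divided by $\sqrt\ell$. Then $\|b(r)\|=1$. The indicator of $(0,c_t]$ has at most $\ell$ nonzero Haar coefficients, each at most 1 in absolute value. Put $\varphi_i(r)=\mathbf 1[r\le c_i]\;v_i\otimes b(r)$. For each $R$ and $t$ there is then a vector $U_{R,t}$ with

$$\|U_{R,t}\|\le\gamma\ell,\qquad\langle U_{R,t},\varphi_i(r)\rangle=\mathbf 1[i\in R]\,\mathbf 1[r\le c_t]\quad\text{for }i\le t. \tag{8}$$

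**Sketch.** Let $L=\ln(mW/\delta)$. Let $\Pi$ have $s$ rows of $O(L)$-wise independent uniform entries $\pm1/\sqrt s$, generated from a seed of $O(L)$ words. With $\mu_i$ the uniform law on $(0,1/w_i]$, define

$$f_i(r)=\tfrac14\big(\Pi\varphi_i(r)-\mathsf E_{\mu_i}[\Pi\varphi_i]\big).$$

**Algorithm 2** STREAMBALANCE$(k,s,\kappa)$

1. $S\leftarrow\emptyset$; $Z\leftarrow0\in\mathbb R^s$
2. **for** $i=1,2,\dots$ **do**
3. &emsp; compute $c_i$
4. &emsp; **repeat** draw $r_i$ from $\mu_i$ **until** it is accepted, with probability $\frac12(1-\kappa\langle f_i(r_i),Z\rangle)$ clipped to $[0,1]$
5. &emsp; $Z\leftarrow Z+f_i(r_i)$
6. &emsp; $S\leftarrow\{j\in S\cup\{i\}:r_j\le c_i\}$, with adjusted weights $a_j=\max\{w_j,1/c_i\}$

Write $Z_t$ for the sketch after $t$ keys. Call a run *regular to time $t$* if $\kappa|\langle f_i(r),Z_{i-1}\rangle|\le1$ for all $r$ and all $i\le t$. Along such a run, $r_i$ has density $1-\kappa\langle f_i(r),Z_{i-1}\rangle$ with respect to $\mu_i$. The analogue of Theorem 5 is as follows.

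**Lemma 10.** *Fix $\Pi$. Let $P$ be the law of $(r_1,\dots,r_t)$, and let $Q$ be a law supported on runs that are regular to time $t$. If $Q$ has marginals $Q_i$ and $G_i=\mathsf E_{Q_i}[f_i]$, then*

$$\mathrm{KL}(Q\|P)\ge\sum_{i\le t}\Big(\mathrm{KL}(Q_i\|\mu_i)-\frac\kappa2\|G_i\|^2\Big)+\frac\kappa2\|\mathsf E_Q[Z_t]\|^2 .$$

**Theorem 11.** *Fix a stream as above and $0<\delta<1/2$. Let $CL\le s\le k$ and $\kappa=1/(CL)$, for a large absolute constant $C$. Algorithm 2 uses $O(s)$ words besides the sample. There is $\Delta=O(\gamma L^{5/2}\sqrt{k/s})$ and an event $\mathcal G$ of probability at least $1-\delta$ such that, at every time $t>k$:*

1. *On $\mathcal G$, we have $|S|\le k+1+\Delta$, and $|a_R-w_R|\le\Delta\tau_k$ for all ranges $R$.*
2. *For every subset $J$, the bound (2) with $\tau=\tau_k$ holds for the intersection of each tail event with $\mathcal G$.*
3. *Each key $i\le t$ is in $S$ with probability within $\delta$ of $\min\{1,w_ic_t\}$.*

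For example, if $k\ge CL^2$, then $s=\lceil k/L\rceil$ gives $\Delta=O(\gamma L^3)$.

## 6. THE COST OF NEGATIVE CORRELATION

No choice of pivots in a weight-bounded summary can reach these bounds on product spaces. The obstruction already appears for axis-parallel halfspaces, which are the ranges used to define the range cost in [12]. The proof starts from the Sen–Yates–Grundy variance formula [23].

**Theorem 12.** *Give unit weight to the $n=N^d$ points of $[N]^d$, and let $k\le n/2$ and $\tau=n/k$. Let $a\ge0$ be an unbiased summary with at most $k$ keys and total weight $n$, such that $\mathsf E[a_ia_j]\le1$ for $i\ne j$. Then some axis-parallel halfspace $R$ has*

$$\mathsf{Var}[a_R]\ge\frac{\tau^2k^{1-1/d}}{96\,d}.$$

The summaries of Theorem 9 meet every hypothesis here except the condition on pairs. That condition alone therefore separates polynomial from polylogarithmic error.

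## 7. CONCLUDING REMARKS

We have shown that a sample can balance an arbitrary family of bounded vectors while keeping its inclusion probabilities and the Chernoff bound (2) exactly. Negative correlation, the usual route to that bound, is too strong a requirement once the data has two dimensions.

Several questions remain. Theorem 9 uses a fixed-point argument, and we do not know an efficient exact sampler for it. The stream algorithm has a failure probability and extra logarithmic factors that the offline algorithm avoids. Our analysis does not cover streams in which keys repeat, and we have not evaluated the algorithms experimentally.

## APPENDIX

## A. OMITTED PROOFS

### Proof of Lemma 2

Let $E$ be an event of positive probability on which $a_J\ge x\ge w_J$, or on which $a_J\le x\le w_J$. Let $Q=P(\cdot\mid E)$ have mean $y$. For every key, $\tau h(y_i\|p_i)=h(\mathsf E_Q[a_i]\,\|\,w_i)$, and both sides vanish if $p_i=1$. By (5), (6) and subadditivity,

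$$\tau\ln\frac1{P(E)}\ge\sum_{i\in J}h(\mathsf E_Q[a_i]\,\|\,w_i)\ge h(\mathsf E_Q[a_J]\,\|\,w_J)\ge h(x\|w_J).$$

Note that (6) was needed only for this one law $Q$. □

### Proof of Lemma 3

We prove $g(z):=\mathsf E\prod_iz_i^{X_i}\le\exp\sum_i\pi_i(z_i-1)$ by induction on the number of keys, allowing $\pi_1=1$. For one key this is $z\le e^{z-1}$.

Let $g'(\zeta)$ be the generating function after the first step, with argument $\zeta$ for the continuing key and $z_3,\dots,z_n$ fixed. It is affine in $\zeta$. If $\pi_1+\pi_2\le1$, then $g=g'\big((\pi_1z_1+\pi_2z_2)/(\pi_1+\pi_2)\big)$, and the claim follows.

Otherwise let $\alpha$ be the probability that key 1 is included in this step. Put $\sigma=\pi_1+\pi_2-1$ and $\bar z=\alpha z_1+(1-\alpha)z_2$. Then

$$g=\alpha z_1g'(z_2)+(1-\alpha)z_2g'(z_1)=\bar z\,g'(z_1z_2/\bar z).$$

We have $\bar z\le e^{\bar z-1}$. Also $z_1z_2/\bar z\le\alpha z_2+(1-\alpha)z_1$, by the inequality of harmonic and arithmetic means. After the induction hypothesis is applied, the coefficients of $z_1-1$ and $z_2-1$ in the exponent are $\alpha+\sigma(1-\alpha)=\pi_1$ and $1-\alpha+\sigma\alpha=\pi_2$. □

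### Proof of Lemma 4

The last term of $D$ is convex, so it suffices to treat one summand. By continuity we may take $0<y<1$. The second derivative of $\mathrm{kl}(y\|q)$ in the direction $(a,b)$ is

$$\frac{\alpha^2}y+\frac{\beta^2}{1-y},\qquad\text{where}\quad\alpha=a-\frac{yb}q,\quad\beta=a-\frac{(1-y)b}{1-q}.$$

Since $q\alpha+(1-q)\beta=a-b$, Cauchy–Schwarz gives

$$(a-b)^2\le\big(q^2y+(1-q)^2(1-y)\big)\Big(\frac{\alpha^2}y+\frac{\beta^2}{1-y}\Big)\le\frac{\alpha^2}y+\frac{\beta^2}{1-y}.$$

The second derivative of $\frac\kappa2(y-q)^2$ is $\kappa(a-b)^2$, which is no larger. □

### Proof of Theorem 5

**The algorithm is well defined.** Since $A\succeq I$, we have $|\langle v_j,A^{-1}v_i\rangle|\le1$. Also $|X_i-q_i|<1$, and

$$\kappa e_j\le\frac{q_j(1-q_j)}{1-q_j+q_j^2}\le\min\{q_j,1-q_j\}.$$

So every $q_j$ stays in $(0,1)$. Each update has conditional mean zero, which gives $\mathsf E[X_j]=p_j$. Each iteration solves one linear system.

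**The first inequality.** We use induction on $n$. The case $n=0$ is trivial. Primes denote restriction to the keys $2,\dots,n$, and $g=y-p$.

Let $E=\mathrm{diag}(e_2,\dots,e_n)$ and $A=I+\kappa V'EV'^\top$ be as in the first iteration. After that iteration, the algorithm runs on the remaining keys from the probabilities

$$p'+(X_1-p_1)z,\qquad\text{where}\quad z=-\kappa EV'^\top A^{-1}v_1 .$$

Put $H=E^{-1}+\kappa V'^\top V'$. We have $\partial_q\mathrm{kl}(y\|q)=-(y-q)/(q(1-q))$ and $1/e_j=1/(p_j(1-p_j))-\kappa$. So the gradient of $D'(y',\cdot)$ at $p'$ is $-Hg'$. Furthermore,

$$Hz=-\kappa V'^\top(I+\kappa V'EV'^\top)A^{-1}v_1=-\kappa V'^\top v_1. \tag{9}$$

Let $Y=\mathsf E_Q[X'\mid X_1]$. Then

$$\begin{aligned}
\mathrm{KL}(Q\|P_p)&\ge\mathrm{kl}(y_1\|p_1)+\mathsf E_Q\big[D'(Y,\ p'+(X_1-p_1)z)\big]\\
&\ge\mathrm{kl}(y_1\|p_1)+D'(y',\ p'+g_1z)\\
&\ge\mathrm{kl}(y_1\|p_1)+D'(y',p')-g_1z^\top Hg'\\
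&=\mathrm{kl}(y_1\|p_1)+D'(y',p')+\kappa g_1\langle v_1,V'g'\rangle\\
&=D(y,p)+\tfrac\kappa2g_1^2(1-\|v_1\|^2)\ \ge\ D(y,p).
\end{aligned}$$

The first line is the chain rule with the induction hypothesis. The second is Jensen's inequality and the third is the tangent inequality, both justified by Lemma 4. The fourth uses (9), and the last expands $\|g_1v_1+V'g'\|^2$.

**The second inequality** follows from (4), since $\kappa\le1$. □

### Proof of Corollary 6

Condition (6) is immediate. By (5) and Theorem 5, the left side of (1) is at most the supremum over $y$ of

$$\sum_i\big(\theta_i(y_i-p_i)-h(y_i\|p_i)\big)+\Big(\langle u,V(y-p)\rangle-\frac\kappa2\|V(y-p)\|^2\Big).$$

Maximizing each bracket separately gives $\sum_ip_i(e^{\theta_i}-1-\theta_i)+\|u\|^2/(2\kappa)$.

In the same way, $\ln\mathsf E\,e^{\langle\theta,X-p\rangle}$ is at most the convex conjugate of $g\mapsto D(p+g,p)$. Both functions vanish to first order at $\theta=0$. Their Hessians there are the two sides of the covariance bound. □

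### Proof of Lemma 8

Let $\delta=W^{-c}$ for a large absolute constant $c$. We write $O^*(\cdot)$ to hide factors $W^{O(1)}$ that do not depend on $c$. We use Theorem 5 with $\kappa=1/2$.

**Conditioning.** Let $E$ be the set of outcomes that satisfy item 1. If $\|q-p\|_\infty\le\delta$, then $q\in(0,1)^n$ and $\|V(q-p)\|\le1$. Corollary 6 gives $P_q(E^c)\le2me^{-(\lambda-1)^2/4}$. This is at most $\delta$ for $\lambda=1+2\sqrt{\ln(2m/\delta)}$.

The mean $\mu(q)$ of $P_q(\cdot\mid E)$ is continuous in $q$, and $\|\mu(q)-q\|_\infty\le\delta$. Hence $q\mapsto p+q-\mu(q)$ maps the cube $\|q-p\|_\infty\le\delta$ to itself. By Brouwer's theorem, $\mu(q)=p$ for some $q$ in the cube. Let $P'=P_q(\cdot\mid E)$.

**An approximate bound.** Let $Q$ be supported on $E$, since otherwise item 2 is trivial. Write its mean as $y=p+g$, and let $T(g)$ be the right side of item 2. By (3) and (4), $D(y,p)\ge(1+\eta)T(g)$ with $\eta=1/(4W)$. Also $D(y,q)\ge D(y,p)-O^*(\delta)$. Hence

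$$\mathrm{KL}(Q\|P')=\mathrm{KL}(Q\|P_q)+\ln P_q(E)\ge(1+\eta)T(g)-O^*(\delta). \tag{10}$$

Since $T(g)\ge\|g\|^2/2$, this proves item 2 unless $\|g\|=O^*(\sqrt\delta)$.

**Small shifts.** Let $\Sigma$ be the covariance of $P'$, and let $\Lambda(\theta)=\ln\mathsf E_{P'}e^{\langle\theta,X-p\rangle}$. Put $\Gamma=\mathrm{diag}(1/p_i)+V^\top V/4$, so that $I\preceq\Gamma\preceq2WI$. Taylor expansion gives

$$T(g)=\tfrac12g^\top\Gamma g+O^*(\|g\|^3),\qquad\Lambda(\theta)=\tfrac12\theta^\top\Sigma\theta+O^*(\|\theta\|^3).$$

Take any $\theta$ of norm $\delta^{1/3}$. The law $Q\propto e^{\langle\theta,X\rangle}P'$ has $\|g\|=O^*(\delta^{1/3})$. By (5) and (10),

$$\Lambda(\theta)\le\langle\theta,g\rangle-\frac{1+\eta}2g^\top\Gamma g+O^*(\delta)\le\frac{\theta^\top\Gamma^{-1}\theta}{2(1+\eta)}+O^*(\delta).$$

So for large $c$,

$$\Sigma\preceq\frac{\Gamma^{-1}}{1+\eta}+O^*(\delta^{1/3})I\preceq\Gamma^{-1}-\frac I{20W^2}.$$

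Finally, let $Q$ be any law with $\|g\|=O^*(\sqrt\delta)$. Applying (5) with $\theta=\Gamma g$ gives

$$\mathrm{KL}(Q\|P')\ge g^\top\Gamma g-\Lambda(\Gamma g)\ge T(g)+\frac{\|g\|^2}{40W^2}-O^*(\|g\|^3)\ge T(g),$$

again for large $c$. □

### Proof of Theorem 9

Set aside the keys with $p_i=1$. The remaining probabilities have an integer sum. They are multiples of $1/W'$, where $W'\le W$ is the remaining weight, so they lie in $[1/W,1-1/W]$. Let $\lambda\ge1$ be given by Lemma 8 for $m+1$ test vectors, and put $B=16\lambda$. Call a key *small* if $p_i\le0.9$, and *large* otherwise.

**Case 1: the small keys have total probability at least $B$.** Choose a pool $F$ of small keys with $\beta:=p_F\in[B,B+1]$, and let $M$ be the other keys. Sample $M$ by Lemma 8, with the vectors $(v_i,1)/\sqrt2$ and the tests $(u_R/\gamma,0)$ and $(0,1)$. The error on each $R\cap M$ is at most $\sqrt2\gamma\lambda$ keys. The excess $\xi=X_M-p_M$ satisfies $|\xi|\le\sqrt2\lambda$.

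Next, sample $F$ by pivotal sampling with probabilities $\pi_i=p_i(1-\xi/\beta)$. These lie in $(0,1)$, because $|\xi|/\beta<0.1$. They have mean $p_i$, and their sum $\beta-\xi$ is the number of keys still needed. The sample thus has size $k$ and the correct inclusion probabilities. The pool adds $O(B)$ keys to the error of any range.

To verify (6), let $Q$ have mean $y$ and finite relative entropy, and put $G=\mathsf E_Q[\xi]$. Since the size is fixed, $y_F-p_F=-G$. The chain rule, Lemmas 3 and 8, and the joint convexity of $h$ give

$$\mathrm{KL}(Q\|P)\ge\sum_{i\in M}h(y_i\|p_i)+\frac{G^2}{16}+\sum_{i\in F}h\big(y_i\,\|\,p_i(1-G/\beta)\big).$$

By the tangent inequality, each term of the last sum is at least $h(y_i\|p_i)+(y_i-p_i)G/\beta$. The corrections add up to $-G^2/\beta\ge-G^2/16$, which proves (6).

**Case 2: the large keys have $\sum(1-p_i)\ge B$.** Choose a pool of large keys with $\beta:=\sum_{i\in F}(1-p_i)\in[B,B+1]$, and sample $M$ as before. Use pivotal sampling to choose the *excluded* keys of $F$, with probabilities $(1-p_i)(1+\xi/\beta)$. The same argument applies, and gives the terms $h(1-y_i\|1-p_i)$ for $i\in F$.

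It remains to check that $\psi(y)=h(1-y\|1-p)-h(y\|p)$ is nonnegative when $p>0.9$. The function $\psi$ is convex on $[1/2,1]$ and has $\psi(p)=\psi'(p)=0$, so it is nonnegative there. It is concave on $[0,1/2]$, and $\psi(0)=\ln\frac1{1-p}-2p>0$.

**Case 3: neither condition holds.** Use pivotal sampling with the small keys first. At most $B+1$ small keys are included and at most $B+1$ large keys are excluded. So $\|X-p\|_1=O(B)$, and Lemma 3 gives (6). □

### Proof of Lemma 10

Along regular runs, the conditional density of $r_i$ is affine in $Z_{i-1}$. Its average under $Q$ is therefore $1-\kappa\langle f_i(r),\sum_{j<i}G_j\rangle$. By joint convexity, the $i$th term of the chain rule is at least

$$\mathrm{KL}(Q_i\|\mu_i)-\mathsf E_{Q_i}\ln\Big(1-\kappa\Big\langle f_i,\sum_{j<i}G_j\Big\rangle\Big)\ge\mathrm{KL}(Q_i\|\mu_i)+\kappa\sum_{j<i}\langle G_i,G_j\rangle .$$

Sum over $i$, and use $2\sum_{j<i}\langle G_i,G_j\rangle=\|\sum_iG_i\|^2-\sum_i\|G_i\|^2$ and $\sum_iG_i=\mathsf E_Q[Z_t]$. □

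### Proof of Theorem 11

The space bound is immediate from the description of the algorithm.

**The sketch.** A sign matrix with $O(\varepsilon^{-2}\log(1/\delta'))$ rows and $O(\log(1/\delta'))$-wise independent entries preserves the squared norm of a fixed vector to within a factor $1\pm\varepsilon$, except with probability $\delta'$ [10]. There are at most $W^2$ vectors $\varphi_i(r)$ and at most $mW$ vectors $U=U_{R,t}$. Apply this fact to them and to the sums and differences of their normalizations. With probability at least $1-\delta/4$, all of them satisfy

$$\|\Pi\varphi_i(r)\|\le2,\qquad\|\Pi U\|\le2\gamma\ell,\qquad|\rho_i(r)|\le\omega,$$

where $\rho_i(r)=\langle U,\varphi_i(r)\rangle-\langle\Pi U,\Pi\varphi_i(r)\rangle$ and $\omega=\Theta(\gamma\ell\sqrt{L/s})$. Fix such a $\Pi$. Then $\|f_i(r)\|\le1$, and so $\|G_i\|\le\|Q_i-\mu_i\|_1$.

We may assume $\kappa\le1/5$. Let $E$ be any event of positive probability whose runs are regular to time $t$, and let $Q=P(\cdot\mid E)$. Lemma 10 and Pinsker's inequality give

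$$\ln\frac1{P(E)}\ge\frac12\sum_{i\le t}\mathrm{KL}(Q_i\|\mu_i)+\frac\kappa2\|\mathsf E_Q[Z_t]\|^2. \tag{11}$$

**Regularity.** Fix $t$, a cell containing $r$, and a sign. Let $E$ be the event that the run is regular to time $t$ and $\pm\kappa\langle f_{t+1}(r),Z_t\rangle>1$. Then $\|\mathsf E_Q[Z_t]\|\ge1/\kappa$, so $P(E)\le e^{-1/(2\kappa)}$. The run is therefore regular throughout, except with probability $2W^2e^{-CL/2}\le\delta^2/32$.

**Ranges.** Fix $R$ and $t$, and let $p_i=\min\{1,w_ic_t\}$. By (8),

$$X_R-p_R=4\langle\Pi U,Z_t\rangle+\sum_{i\le t}\big(\rho_i(r_i)-\mathsf E_{\mu_i}[\rho_i]\big). \tag{12}$$

The function $\rho_i$ vanishes above $c_i$. Group the keys into at most $\ell$ classes, in each of which the cutoffs $c_i$ are within a factor 2. Applying (7) at the last key of each class gives $\sum_i\mathsf E_{\mu_i}[\rho_i^2]\le2(k+1)\ell\omega^2$.

Let $\alpha=1/(\omega\sqrt k)$. We have $e^x\le1+x+x^2$ for $|x|\le1$, so (5) gives

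$$\big|\mathsf E_{Q_i}[\rho_i]-\mathsf E_{\mu_i}[\rho_i]\big|\le\mathrm{KL}(Q_i\|\mu_i)/\alpha+\alpha\,\mathsf E_{\mu_i}[\rho_i^2].$$

Suppose that $E$ is an event as in (11) with $P(E)\ge e^{-\nu}$, where $\nu=\ln(8mW/\delta)$. By (11) and (12),

$$|\mathsf E_Q[X_R]-p_R|\le8\gamma\ell\sqrt{2\nu/\kappa}+2\nu\omega\sqrt k+2(k+1)\ell\omega/\sqrt k=:\Delta .$$

Since $\ell$, $\nu$ and $1/\kappa$ are all $O(L)$, we have $\Delta=O(\gamma L^{5/2}\sqrt{k/s})$. The event that the run is regular to time $t$ and $X_R-p_R>\Delta$ must therefore have probability below $e^{-\nu}$. The same holds for the other sign.

Let $\mathcal G$ be the event that $\Pi$ is as above, the run is regular throughout, and none of these at most $2mW$ deviations occurs. Its probability is at least $1-\delta$. Item 1 follows from $1/c_t\le\tau_k$, and from (7) together with the bound for the range of all keys.

**Subsets.** Let $I=(0,c_t]$ and $y_i=Q_i(I)$. Let $Q_i^*$ give mass $y_i$ to $I$, and be proportional to $\mu_i$ both on $I$ and on its complement. By Pinsker's inequality and (4),

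$$\mathrm{KL}(Q_i\|\mu_i)=\mathrm{KL}(Q_i\|Q_i^*)+\mathrm{kl}(y_i\|p_i)\ge h(y_i\|p_i)+\tfrac12\big(\|Q_i-Q_i^*\|_1^2+(y_i-p_i)^2\big).$$

On the other hand,

$$\|G_i\|^2\le\big(\|Q_i-Q_i^*\|_1+2|y_i-p_i|\big)^2\le5\big(\|Q_i-Q_i^*\|_1^2+(y_i-p_i)^2\big).$$

As $\kappa\le1/5$, Lemma 10 yields

$$\ln\frac1{P(E)}\ge\sum_{i\le t}h(y_i\|p_i) \tag{13}$$

for every event $E$ as in (11). The proof of Lemma 2 now gives (2), with threshold $1/c_t\le\tau_k$, for the regular runs in a tail event. Averaging over $\Pi$ proves item 2.

For item 3, apply (13) to the event that the run is regular to time $t$. By (3), $|y_i-p_i|\le\delta/\sqrt8$. Irregular runs and bad choices of $\Pi$ change the probability by at most a further $\delta^2/32+\delta/4$. □

### Proof of Theorem 12

For $i\ne j$, put $c_{ij}=1-\mathsf E[a_ia_j]\in[0,1]$. Since the total weight is constant,

$$\mathsf{Var}[a_R]=\sum_{i\in R,\ j\notin R}c_{ij}.$$

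In particular, $\sigma_i^2:=\mathsf{Var}[a_i]=\sum_{j\ne i}c_{ij}$. At most $k$ of the $a_i$ are nonzero, so $\sum_ia_i^2\ge n^2/k$. The average of the $\sigma_i^2$ is therefore at least $\tau-1\ge\tau/2$.

At most $(3r)^d$ other grid points lie within $\ell_1$-distance $r$ of $i$. Take $r=\frac13(\sigma_i^2/2)^{1/d}$. Since $c_{ij}\le1$, at least half of $\sum_jc_{ij}$ comes from points farther away. Hence

$$\sum_jc_{ij}\|i-j\|_1\ge\tfrac13(\sigma_i^2/2)^{1+1/d}.$$

Of the $d(N-1)$ halfspaces $\{x:x_l\le t\}$ with $1\le t<N$, exactly $\|i-j\|_1$ separate $i$ from $j$. Summing over these halfspaces and using convexity,

$$\sum_R\mathsf{Var}[a_R]\ge\frac16\sum_i(\sigma_i^2/2)^{1+1/d}\ge\frac n6\Big(\frac\tau4\Big)^{1+1/d}\ge\frac{n\,\tau^{1+1/d}}{96}.$$

Dividing by $dN=d(k\tau)^{1/d}$ and substituting $n=k\tau$ completes the proof. □
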